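# Beyond the Degreewise Benchmark: Tail Exposure and the Minimax Rate for Circulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Malysheva (2026) derive the rate $(nK)^{-2s/(2s+m+1)}$ for recovering the solenoidal part of an autonomous drift in dimension $m$ from $K$ snapshots of $n$ samples. The rate rests on spectral hypotheses and is attained only in a benchmark that treats Hermite degrees separately. They leave open whether it extends to the linearized (tangent) snapshot experiment and to sampled snapshots. We show that it extends to neither.

For any linear Gaussian reference, the tangent minimax risk is at least of order $(\log n)^{-2s}$ whenever, in some direction, fewer than $m$ snapshots have tails as heavy as the slice that defines the loss. For $m\ge3$ and generic references that do not contract too fast, we determine the best rate over all finite designs, apart from a tie case. It is $(\log n)^{-2s}$ if that slice has the heaviest tail of the path in some direction, and $n^{-4s/(4s+m+4)}$ otherwise. Both cases occur on open sets of references. The first rate is slower than the benchmark, and the second is faster. For sampled snapshots, the logarithmic lower bound holds for every design.

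## 1 Introduction

A single marginal of a diffusion cannot reveal a drift component that preserves its density. Several marginals of one autonomous system can, because the density changes while the drift does not. We ask how many samples this takes. Consider

$$dZ_t=\bigl(AZ_t+g(Z_t)\bigr)\,dt+\sqrt{2D}\,dW_t,\qquad Z_0\sim\mathcal N(0,\Sigma_0),\qquad 0\le t\le T, \tag{1}$$

in $\mathbb R^m$, $m\ge2$. The matrices $A$, $D\succ0$ and $\Sigma_0\succ0$ are known, and $g$ is not. One observed slice is designated the *anchor*. The target is the part of $g$ that is solenoidal for the anchor, and both smoothness and loss are measured under the anchor.

Nguyen and Malysheva (2026), henceforth NM, study this problem to first order in $g$. Their Thm. 12 gives a conditional lower bound $(nK)^{-2s/(2s+m+1)}$ and matches it in a degreewise benchmark. Their Rem. 13 leaves two transfers open: to the full tangent experiment, and to sampled snapshots. We find that the answer depends on a quantity absent from the benchmark, the ordering of the slices' tails.

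1. **A logarithmic barrier** (§3). If, in some direction, fewer than $m$ observed slices have tails as heavy as the anchor's, the tangent risk is at least $c(\log n)^{-2s}$ (Thm. 2). No spectral or genericity hypothesis is needed.

2. **The optimal rate over finite designs** (§4). Under two explicit conditions on the covariance path, we prove matching bounds in two regimes (Thm. 7). Neither regime has the benchmark exponent. On an open set of references, every anchor and every finite design is subject to the logarithmic barrier (Ex. 8).

3. **Limits for sampled snapshots** (§5). In the nonlinear experiment the logarithmic bound holds for every design. Under the condition of Thm. 2, even bounding any fixed number of derivatives of $g$ uniformly leaves a ceiling on the exponent, independent of that number (Thm. 10).

**Positioning.** The ambiguity of circulation in snapshot data was pointed out by Weinreb et al. (2018). Uniqueness is now known for linear systems without rotational symmetry (Guan et al., 2024), for generic finite families of weighted divergences (Botvinick-Greenhouse and Yang, 2026), and for complete marginal paths from generic initial laws (Yu and Li, 2026). These uniqueness theorems do not give minimax rates. Yi et al. (2026) obtain minimax rates for the minimum-energy velocity on a cube, where the target is a gradient and the densities are bounded below. NM is the closest work, and we use its experiment, parameter ball and loss.

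The proofs draw on several known ideas. Instability by dimension counting appears in Mandache (2001) and Koch et al. (2021). Our count is the time–frequency count of Landau and Pollak (1962), implemented with the sampling kernel of Helms and Thomas (1962). The cost of scoring an estimate where data are scarce is familiar from covariate shift (Kpotufe and Martinet, 2021). Here, however, the law defining the loss is itself observed, and the obstruction is that a vector field needs several such laws. The upper bounds use the classical freezing of coefficients in parabolic equations (Tanabe, 1979).

## 2 The tangent experiment and its tail index

The *reference* is (1) with $g=0$. Write $\rho_t=\mathcal N(0,\Sigma_t)$ for its marginals and $P_t=\Sigma_t^{-1}$. Fix an anchor time $t_\star\in(0,T]$ and whiten so that $\rho_{t_\star}=\gamma:=\mathcal N(0,I)$. Allowing a general $D$ makes this no loss of generality. A *design* is a set $\mathcal T\subset(0,T]$ of $K<\infty$ times containing $t_\star$.

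Call a field *tame* if it is smooth and each derivative grows at most polynomially. This class includes the polynomial fields of NM and makes all the quantities below finite. To first order in $g$, the marginal at time $t$ is $\rho_t(1+u_t)$, where

$$\partial_tu_t=L_tu_t-f_t,\qquad u_0=0,\qquad f_t=\nabla\!\cdot g-g\cdot P_tx, \tag{2}$$

$$L_t=\operatorname{tr}(D\nabla^2)-B_tx\cdot\nabla,\qquad B_t=A+2DP_t .$$

The *tangent experiment* observes $u_t+n^{-1/2}\xi_t$ for $t\in\mathcal T$, with independent white noises $\xi_t$ on $L^2(\rho_t)$. This is NM's Gaussian tangent experiment with all snapshot statistics retained. Our lower bounds therefore also hold for any smaller set of statistics. Put
$$\mathcal Bg=(u_t)_{t\in\mathcal T},\qquad \|\mathcal Bg\|^2=\sum_{t\in\mathcal T}\|u_t\|_{L^2(\rho_t)}^2 .$$

We write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm and $\|\cdot\|_2$ for the Lebesgue one. If $g_q$ is the component of $g$ of Hermite degree $q$, set
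$$\|g\|_{(s)}^2=\sum_{q\ge0}(2+q)^{2s}\|g_q\|_\gamma^2 .$$
Let $\Pi$ be the orthogonal projection in $L^2(\gamma;\mathbb R^m)$ onto $\{h:\nabla\!\cdot(\gamma h)=0\}$. It preserves Hermite degree (NM, Prop. 7), and $g-\Pi g$ is curl-free. NM's ball $\mathcal F_m^s(R)$ is $\{h=\Pi h:\|h\|_{(s)}\le R\}$. As in NM, the gradient part is an unrestricted nuisance, so the minimax risk is

$$\mathfrak R_n(\mathcal T)=\inf_{\widehat h}\ \sup_{g\text{ tame},\ \|\Pi g\|_{(s)}\le R}\ \mathbb E\|\widehat h-\Pi g\|_\gamma^2 .$$

Throughout, $s,R>0$ and the design are fixed and $n\to\infty$. Constants may depend on them and on the reference.

The slice at time $t$ has a tail at least as heavy as the anchor's in the unit direction $\theta$ when $\theta^\top P_t\theta\le1$. Define the *tail index*

$$\lambda(\mathcal T)=\max_{|\theta|=1}\ \bigl[\text{the $m$-th smallest of the numbers }\theta^\top P_t\theta,\ t\in\mathcal T\bigr],$$

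with $\lambda=\infty$ if $K<m$. Thus $\lambda>1$ exactly when some direction has fewer than $m$ such slices, the anchor included.

## 3 Statistical limits for a fixed design

A field has $m$ components, and each snapshot measures one scalar function. Far out in a direction with at most $m-1$ heavy slices, one component is left over, and the other slices have too little mass to see it. The following construction makes this precise for the propagated operator $\mathcal B$. Proofs are in App. B.

**Proposition 1 (Hidden wave packets).** *Let $1<a<b<\lambda(\mathcal T)$. For every sufficiently large $\ell$ there is a real tame field $g$, with $\|g\|_{C^k}\le C_k\ell^{k+m/2}$ for all $k$, such that*

$$\|\Pi g\|_\gamma^2\ge e^{-a\ell^2/2},\qquad \|\Pi g\|_{(s)}\le C\ell^{2s}\|\Pi g\|_\gamma,\qquad \|\mathcal Bg\|^2\le e^{-b\ell^2/2}.$$

The packet sits at distance $\ell$ and oscillates at a frequency proportional to $\ell$. Its Hermite degree is essentially $O(\ell^2)$, and its visibility is exponentially small in that degree.

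**Theorem 2 (Logarithmic barrier).** *For every reference and every design with $\lambda(\mathcal T)>1$,*
$$\mathfrak R_n(\mathcal T)\gtrsim(\log n)^{-2s}.$$

At NM's structural threshold $K=m$, the hypothesis holds unless $\Sigma_t\succeq I$ at every observed time. In any design with $K\ge m$ distinct covariances, it holds for at least $m-1$ choices of anchor. To see this, pick a direction in which the $K$ tails differ and anchor at one of the $m-1$ heaviest.

A polynomial bound holds regardless of the tails.

**Proposition 3 (Polynomial floor).** *For every reference and every design, $\mathfrak R_n(\mathcal T)\gtrsim n^{-4s/(4s+m+4)}$.*

Since $\|\cdot\|_{(s)}$ controls $2s$ derivatives, this is the classical exponent for inverting an operator that smooths by two derivatives (Cavalier, 2008).

## 4 The optimal rate over finite designs

Both lower bounds can be attained. We use two conditions on the covariance path. Proofs are in App. C.

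**Assumption 4 (Full span).** The matrices $P_t$, $0\le t\le T$, affinely span the symmetric matrices.

For each $D$, this holds for all $(A,P_0)$ outside a proper algebraic set (App. C.3).

**Assumption 5 (Moderate contraction).** $\dot\Sigma_t+D\succ0$ for $0\le t\le T$.

This holds for every expanding path and for every path sufficiently close to stationarity.

### 4.1 From close pairs of snapshots to source constraints

Let $H=-\Delta+|x|^2$. The next result recovers moments of $g$ from finitely many snapshots. The gaps between snapshots do not shrink with $n$, and there is no quadrature bias.

**Proposition 6 (Local inversion).** *Suppose Asm. 4 holds and $\dot\Sigma_{t_0}+D\succ0$ at some $t_0\in(0,T]$. For small $\varepsilon>0$ put $w(x)=\exp(-x^\top(P_{t_0}+\varepsilon I)x/2)$. There is a set of $m(m+1)+2$ times such that every design containing it satisfies*

$$\Bigl|\int g(x)\cdot\Phi(x)x\,dx\Bigr|\le C\,\bigl\|H(\Phi/\sqrt w)\bigr\|_2\,\|\mathcal Bg\| \tag{3}$$

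*for all tame $g$ and all symmetric-matrix fields $\Phi$ with $\Phi/\sqrt w$ in the domain of $H$.*

### 4.2 Exposed and covered anchors

Call the anchor

- *exposed* if some unit vector $\theta$ has $\theta^\top P_t\theta>1$ for all $t\in(0,T]\setminus\{t_\star\}$;
- *covered* if every unit vector $\theta$ has $\theta^\top P_t\theta<1$ for some $t\in(0,T]$.

The only remaining case is a tie: the anchor is heaviest in some direction, but every such direction has a second, equally heavy time.

**Theorem 7 (Rate dichotomy).** *Let $m\ge3$ and suppose Asms. 4 and 5 hold.*

*(i) If the anchor is exposed, every design has $\mathfrak R_n\gtrsim(\log n)^{-2s}$, and some design with $K\le m(m+1)+3$ has*
$$\mathfrak R_n\asymp(\log n)^{-2s}.$$

*(ii) If the anchor is covered, every design has $\mathfrak R_n\gtrsim n^{-4s/(4s+m+4)}$, and some design has*
$$\mathfrak R_n\asymp n^{-4s/(4s+m+4)}.$$

*Linear estimators attain both upper bounds, and the designs do not depend on $n$, $s$ or $R$.*

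**Example 8 (Both regimes are open).** We state the examples before whitening.

(a) Take $D=I$, $A=-I$ and $\Sigma_0=I+E$, with $E$ symmetric, invertible, indefinite and $\|E\|<1/2$. For all $(A,\Sigma_0)$ near this pair, Asm. 5 holds and *every* anchor is exposed.

(b) If $\dot\Sigma_0\succ0$, then Asm. 5 holds, every anchor $t_\star<T$ is covered, and the anchor $t_\star=T$ is exposed.

**Remark 9 (Consequences for the benchmark).** In case (i), the degreewise upper bound of NM cannot be transferred to the tangent experiment for any finite design. In case (ii),
$$\frac{4s}{4s+m+4}>\frac{2s}{2s+m+1}\qquad(m\ge3),$$
so our estimator is faster than their conditional lower bound. Their block comparability and information scale hypotheses (Asms. 9 and 10 there) therefore cannot both hold for these designs when all statistics are retained.

## 5 Limits for sampled snapshots

Now observe $n$ independent samples from the marginal of (1) at each $t\in\mathcal T$, independently across times. The loss remains $\|\widehat h-\Pi g\|_\gamma^2$. The proof is in App. D.

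**Theorem 10 (Nonlinear lower bounds).** *Fix any reference.*

*(i) For every design, the minimax risk over $g\in C_c^\infty\cap\mathcal F_m^s(R)$ is at least $c(\log nK)^{-2s}$ for $nK\ge2$, with $c$ independent of the design.*

*(ii) Suppose $\lambda=\lambda(\mathcal T)>1$. For every $k$ and $\varepsilon>0$, the minimax risk over tame $g$ with $\|g\|_{C^k}\le R$ and $\|g\|_{(s)}\le R$ is at least*
$$n^{-\frac12-\frac1{2\lambda}-\varepsilon}\qquad\text{for all large }n .$$

Part (i) is elementary: the ball contains large fields in regions that no sampled particle visits. Part (ii) shows that excluding such fields does not restore the benchmark. Its exponent stays below one for every $k$, whereas $2s/(2s+m+1)\to1$ as $s\to\infty$.

## 6 Discussion

Shape variation determines whether circulation is identifiable, and the ordering of tails determines whether it can be recovered at a polynomial rate. Such a rate requires $m$ slices at least as heavy as the anchor in every direction. This can be checked from the covariances before any field is fitted. For an exposed anchor, no finite set of additional time points meets it.

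The upper bounds concern the tangent experiment only. We do not determine the optimal rate for ties, for $m=2$, or when Asm. 4 or 5 fails, although the lower bounds of §3 and §5 still apply as stated. We also do not treat tangent designs that grow with $n$, and we do not claim that the exponent in Thm. 10(ii) is sharp.

# Appendix

App. A lists what each result assumes. Apps. B–D prove the results of §§3–5.

## A Hypothesis ledger

| claim | experiment | requires |
|---|---|---|
| Prop. 1, Thm. 2 | tangent | $\lambda>1$ |
| Prop. 3 | tangent | nothing further |
| Prop. 6 | tangent | Asm. 4; Asm. 5 at $t_0$ only |
| Thm. 7(i), upper bound | tangent | $m\ge3$; Asm. 4; Asm. 5 at $t_\star$ only |
| Thm. 7(ii), upper bound | tangent | $m\ge3$; Asms. 4 and 5; covered anchor |
| Thm. 10(i) | sampled | nothing further |
| Thm. 10(ii) | sampled | $\lambda>1$ |

We use two standard lower-bound tools (Tsybakov, 2009, Ch. 2).

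- *Two points.* If two parameters have bounded Kullback–Leibler (KL) divergence, the minimax risk is at least a constant times the squared distance between their targets.
- *Assouad.* Suppose neighbouring vertices of a $J$-dimensional hypercube have bounded KL divergence, and squared distances are at least $\delta^2$ times Hamming distances. Then the risk is at least $cJ\delta^2$.

In the tangent experiment, the KL divergence between $g$ and $g'$ is $n\|\mathcal B(g-g')\|^2/2$.

## B Proofs for Section 3

### B.1 The propagator and the norms

The solution of (2) is $u_t=-\int_0^tU(t,r)f_r\,dr$, where, under the reference,
$$U(t,r)f(x)=\mathbb E[f(Z_r)\mid Z_t=x]=\mathbb Ef(M_{tr}x+G_{tr}).$$
Here $M_{tr}=\Sigma_re^{(t-r)A^\top}P_t$. The vector $G_{tr}$ is centered Gaussian with precision $P_r+e^{(t-r)A^\top}S_{t-r}^{-1}e^{(t-r)A}$, where $S_\sigma=2\int_0^\sigma e^{vA}De^{vA^\top}dv$. Hence, uniformly for $0\le r\le t\le T$,

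$$\|M_{tr}^{\pm1}-I\|\le C(t-r),\qquad c(t-r)I\preceq\operatorname{Cov}G_{tr}\preceq C(t-r)I. \tag{4}$$

By *spectrum* we mean the support of the Fourier transform. The operator $U(t,r)$ maps the spectrum by $M_{tr}^\top$, and Plancherel's identity gives

$$\|U(t,r)f\|_2\le C\|e^{c(t-r)\Delta}f\|_2 . \tag{5}$$

We also use the Hermite identity

$$\|\nabla^jg\|_\gamma^2=\sum_qq(q-1)\cdots(q-j+1)\,\|g_q\|_\gamma^2 . \tag{6}$$

For integer $k$ it gives $\|g\|_{(k)}\asymp\sum_{j\le2k}\|\nabla^jg\|_\gamma$. Bounds for other $s$ follow by interpolation.

### B.2 Proof of Prop. 1

Choose $\theta$ attaining $\lambda$, or any unit $\theta$ if $K<m$. Call $t\in\mathcal T$ *heavy* if $\theta^\top P_t\theta\le b$, and *light* otherwise. There are at most $m-1$ heavy times, and $t_\star$ is one of them.

Let $\mu=\Lambda\ell$, with $\Lambda$ a large constant to be fixed. Define cubes in position and frequency by
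$$X_\kappa=\ell\bigl(\theta+\kappa\varepsilon[-1,1]^m\bigr),\qquad \Xi_\kappa=\mu\bigl(3\mathbf e_1+\kappa[-1,1]^m\bigr).$$
On $\Xi_2$ we have $\mu\le|\xi|\le C\mu$. Fix $\varepsilon>0$ so small that, for some $a'<a$ and $b'>b$,

$$|x|^2\le a'\ell^2,\qquad x^\top P_tx\ge b'\ell^2\qquad(x\in X_2,\ t\text{ light}). \tag{7}$$

Fix $\eta\in(0,1/3)$ with $(m-1)(1+3\eta)^{2m}<m$.

In Steps 1–4, the constants $c,C$ do not depend on $\Lambda$ or $\ell$, and $\ell$ is large given $\Lambda$. A quantity is *negligible* if it is at most $e^{-c\ell\mu}$. Factors polynomial in $\mu$ do not affect negligibility. Write $\langle x\rangle=1+|x|$.

*Step 1: a trial space.* Let $p=\lfloor\eta^2\varepsilon\ell\mu/e\rfloor$, $\operatorname{sinc}y=(\sin y)/y$, and
$$\Psi(y)=e^{3i\mu y_1}\prod_{k=1}^m\operatorname{sinc}(\mu y_k)\,\operatorname{sinc}^p(\eta\mu y_k/p).$$
The spectrum of $\Psi$ lies in $\Xi_{1+\eta}$. For $|y|_\infty\ge\eta\varepsilon\ell$,

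$$|\Psi(y)|+|\nabla\Psi(y)|\le C\mu\Bigl(\frac{\eta\varepsilon\ell}{e|y|_\infty}\Bigr)^{p-1}. \tag{8}$$

Let $x_1,\dots,x_J$ be the points of $(\pi/\mu)\mathbb Z^m\cap X_1$, so that $J=(1+o(1))(2\varepsilon\ell\mu/\pi)^m$. Consider the fields
$$g=\sum_{j\le J}a_j\Psi(\cdot-x_j),\qquad a_j\in\mathbb C^m .$$
Since $g(x_j)=a_j$, they form a complex space of dimension $mJ$.

Normalize $\|g\|_2=1$. The spectral bound gives $\|g\|_{C^k}\le C_k\mu^{k+m/2}$, and in particular $|a_j|\le C\mu^{m/2}$. With (8), this yields

$$\langle x\rangle|g|+|\nabla g|+|f_r|\le\langle x\rangle^{-m}\times\begin{cases}\mu^C&\text{for all }x,\\ e^{-c\ell\mu}&\text{for }x\notin X_{1+\eta}.\end{cases} \tag{9}$$

Thus $\||x|g\|_2\le C\ell$ and $\|f_r\|_2\le C\mu$. The spectrum of $f_r$ lies in $\Xi_{1+\eta}$. For any $f$ with spectrum there, (5) gives

$$\|U(t,r)f\|_2\le Ce^{-c\mu^2(t-r)}\|f\|_2 . \tag{10}$$

In particular $\|u_t\|_2\le C/\mu$.

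*Step 2: each snapshot stays localized.* Take $\Lambda$ so large that $1/\Lambda<\min\mathcal T$, and put
$$v_t=-\int_{t-1/\Lambda}^tU(t,r)f_r\,dr .$$
By (10) and $\mu^2/\Lambda=\ell\mu$, the norm $\|u_t-v_t\|_2$ is negligible. For large $\Lambda$ and $t-r\le1/\Lambda$, (4) gives
$$M_{tr}^\top\Xi_{1+\eta}\subset\Xi_{1+3\eta},\qquad M_{tr}^{-1}X_{1+2\eta}\subset X_{1+3\eta},\qquad \mathbb P(|G_{tr}|\ge\eta\varepsilon\ell)\le e^{-c\ell\mu}.$$
So $v_t$ has spectrum in $\Xi_{1+3\eta}$. If $x\notin X_{1+3\eta}$, then $M_{tr}x+G_{tr}\notin X_{1+\eta}$ except on an event of negligible probability. Combining (9), the inequality $\langle M_{tr}x+G\rangle^{-m}\le C\langle G\rangle^m\langle x\rangle^{-m}$ and Cauchy–Schwarz, we get

$$|v_t(x)|\le e^{-c\ell\mu}\langle x\rangle^{-m}\qquad(x\notin X_{1+3\eta}). \tag{11}$$

*Step 3: cancelling the heavy snapshots.* Let $\nu=\pi/((1+3\eta)\mu)$. The sampling theorem gives
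$$\|v_t\|_2^2=\nu^m\sum_{y\in\nu\mathbb Z^m}|v_t(y)|^2 .$$
Impose $v_t(y)=0$ for every heavy $t$ and every $y\in\nu\mathbb Z^m\cap X_{1+3\eta}$. The number of these linear conditions is at most
$$(m-1)(1+3\eta)^{2m}(1+o(1))J<mJ .$$
Some normalized trial field therefore satisfies all of them. For this field, (11) shows that $\|u_t\|_2$ is negligible at heavy times. At light times, (7) and (11) bound $\|u_t\|_{L^2(\rho_t)}^2$ by $Ce^{-b'\ell^2/2}$ plus a negligible term. Since $\ell\mu=\Lambda\ell^2$ and the densities are bounded, a large $\Lambda$ gives $\|\mathcal Bg\|^2\le e^{-b\ell^2/2}$.

*Step 4: the field has curl.* Solve $\operatorname{tr}(D\nabla^2)\phi=\nabla\!\cdot g$ by Fourier division on $\Xi_{1+\eta}$. The multiplier taking $g$ to $\nabla\phi$ is bounded there, with gradient $O(1/\mu)$, so $\||x|\nabla\phi\|_2\le C\ell$. Consequently
$$f_r-L_r\phi=B_rx\cdot\nabla\phi-g\cdot P_rx$$
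has norm at most $C\ell$ and spectrum in $\Xi_{1+\eta}$. Integrating $\partial_rU(t,r)\phi=-U(t,r)L_r\phi$ gives
$$u_t=\phi-U(t,0)\phi-\int_0^tU(t,r)(f_r-L_r\phi)\,dr .$$
At the heavy time $t=t_\star$, both $u_t$ and $U(t,0)\phi$ are negligible in $L^2$. By (10), $\|\phi\|_2\le C\ell/\mu^2$, and hence $\|\nabla\!\cdot g\|_2\le C\ell$.

With $\operatorname{curl}g=(\partial_ig_j-\partial_jg_i)_{i<j}$, Plancherel's identity gives
$$\|\operatorname{curl}g\|_2^2=\|\nabla g\|_2^2-\|\nabla\!\cdot g\|_2^2\ge\mu^2-C\ell^2\ge\mu^2/2$$
for large $\Lambda$. By (9) and (7), $\|\operatorname{curl}g\|_\gamma^2\ge ce^{-a'\ell^2/2}$. Replace $g$ by whichever of its real and imaginary parts keeps at least half of this quantity. The upper bounds on $g$ and $\mathcal Bg$ survive, because $\mathcal B$ is a real operator.

*Step 5: the solenoidal part.* Fix $\Lambda$, on which constants may now depend, and put $h=\Pi g$. The spectral bound gives $\|\nabla^jg\|_\gamma^2\le(C\ell)^{2j}$ for every $j$. Take $j=\lceil2a\ell^2\rceil$ and $Q=j+\lceil e^2(C\ell)^2\rceil$. For fixed $s'$ and large $\ell$, (6) gives
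$$\sum_{q>Q}(2+q)^{2s'}\|g_q\|_\gamma^2\le\sup_{q>Q}\,(2+q)^{2s'}\Bigl(\frac{(C\ell)^2}{q-j}\Bigr)^j\le e^{-2a\ell^2}.$$
Since $\Pi$ preserves degree and $Q=O(\ell^2)$,

$$\|h\|_{(s')}\le C\ell^{2s'}\|h\|_\gamma+e^{-a\ell^2}. \tag{12}$$

Now $\|\operatorname{curl}g\|_\gamma=\|\operatorname{curl}h\|_\gamma\le\sqrt2\,\|h\|_{(1/2)}$. Step 4 and (12) with $s'=1/2$ give $\|h\|_\gamma^2\ge e^{-a\ell^2/2}$ for large $\ell$. Then (12) with $s'=s$ gives $\|h\|_{(s)}\le C\ell^{2s}\|h\|_\gamma$. ∎

### B.3 Proof of Thm. 2

Rescale the field of Prop. 1 so that $\|\Pi g\|_{(s)}=R$. Then
$$\|\Pi g\|_\gamma^2\ge cR^2\ell^{-4s},\qquad \|\mathcal Bg\|^2\le R^2e^{-(b-a)\ell^2/2}.$$
Take $\ell^2=2\log n/(b-a)$ and apply the two-point bound to $0$ and $g$. ∎

### B.4 Proof of Prop. 3

Fix a nonzero divergence-free $\zeta\in C_c^\infty((0,1)^m;\mathbb R^m)$. For an integer $\mu$, consider
$$g(x)=\sum_{j\in\{0,\dots,\mu-1\}^m}a_j\,(\Delta^2\zeta)(\mu x-j),\qquad a_j\in\mathbb R .$$
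The summands have disjoint supports, so $\|g\|_{(s)}\le C\mu^{2s}\|g\|_2$. The field $g/\gamma$ is $\gamma$-solenoidal and supported in the unit cube. Hence
$$\|g\|_2^2=\langle\Pi g,g/\gamma\rangle_\gamma\le C\|\Pi g\|_\gamma\|g\|_2 ,$$
that is, $\|\Pi g\|_\gamma\ge c\|g\|_2$.

Here $f_r=-g\cdot P_rx$. Commuting $x$ past $\Delta^2$ writes $f_r$ as a sum of third derivatives of functions with $L^2$ norm at most $C\mu^{-3}\|g\|_2$. By (5),
$$\|\mathcal Bg\|\le C\|g\|_2\int_0^\infty\min\{1,(\mu^2\sigma)^{-3/2}\}\,d\sigma\le C\mu^{-2}\|g\|_2 .$$

Take $a_j=\pm c\mu^{-2s}$, with $c$ small enough that every $\Pi g$ lies in the ball. Changing one sign costs KL divergence at most $Cn\mu^{-4s-m-4}$. With $\mu\asymp n^{1/(4s+m+4)}$, Assouad's lemma gives risk at least $c\mu^{-4s}$. ∎

## C Proofs for Section 4

### C.1 Proof of Prop. 6

*Step 1: a coercive conjugate.* Let $\Omega=P_{t_0}+\varepsilon I$ and $\mathsf L_t=\kappa-\sqrt w\,L_t\,w^{-1/2}$, with $\kappa$ a constant. Conjugation replaces $\nabla$ by $\nabla+\Omega x/2$, so for Schwartz $v$,
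$$\operatorname{Re}\langle\mathsf L_tv,v\rangle=\langle D\nabla v,\nabla v\rangle+\tfrac14\int x^\top(\Omega B_t+B_t^\top\Omega-\Omega D\Omega)x\,|v|^2+(\kappa+O(1))\|v\|_2^2 .$$
Since $\dot\Sigma=A\Sigma+\Sigma A^\top+2D$, at $t=t_0$ and $\varepsilon=0$ the matrix in the integral equals
$$P_{t_0}(\dot\Sigma_{t_0}+D)P_{t_0}\succ0 .$$
For small $\varepsilon$ and large $\kappa$ there is thus a nondegenerate interval $\mathcal I\subset(0,T]$ containing $t_0$ on which
$$w\le C\rho_t,\qquad c\langle Hv,v\rangle\le\operatorname{Re}\langle\mathsf L_tv,v\rangle\le|\langle\mathsf L_tv,v\rangle|\le C\langle Hv,v\rangle .$$
In particular, the operators $\mathsf L_t$ defined by these forms are sectorial with a common angle below $\pi/2$.

For $i\in\mathbb Z$, let $\mathcal H^i$ have norm $\|H^{i/2}v\|_2$. The operator $\mathsf L_t$ is quadratic in $x$ and $\nabla$. It maps the $q$-th eigenspace of $H$ into levels $q$ and $q\pm2$, with norm $O(1+q)$. Therefore $H^{i/2}\mathsf L_tH^{-i/2}-\mathsf L_t$ is bounded on $L^2$, and
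$$\operatorname{Re}\langle\mathsf L_tv,v\rangle_{\mathcal H^i}\ge c\|v\|_{\mathcal H^{i+1}}^2-C_i\|v\|_{\mathcal H^i}^2,\qquad \|\mathsf L_t-\mathsf L_r\|_{\mathcal H^i\to\mathcal H^{i-2}}\le C_i|t-r| .$$

Let $V(t,r)$ be the propagator of $\partial_tv=-\mathsf L_tv$. It preserves the dense class of functions $\sqrt w\times$(tame). On this class, apply Grönwall's inequality to $\|v\|_{\mathcal H^i}^2+c(t-r)\|v\|_{\mathcal H^{i+1}}^2$ and iterate. This gives

$$\|V(t,r)\|_{\mathcal H^i\to\mathcal H^j}\le C_{ij}(t-r)^{-(j-i)/2}\qquad(i\le j). \tag{13}$$

The same bounds hold for the frozen semigroup $e^{-(t-r)\mathsf L_t}$.

*Step 2: inverting a short time integral.* For $\delta>0$ put $|F|_\delta=\|(\delta^{-1}+H)^{-1}F\|_2$. The function
$$\beta(z)=\frac{z}{(1+z)(1-e^{-z})}$$
is holomorphic for $\operatorname{Re}z>0$. On any sector of half-angle below $\pi/2$ it satisfies $|\beta(z)-1|\le C\min\{|z|,|z|^{-1}\}$. The Cauchy integral of the sectorial calculus (Haase, 2006, Ch. 2) then bounds $\|\beta(\delta\mathsf L_t)\|$ uniformly in $\delta$ and $t$. Moreover,
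$$\beta(\delta\mathsf L_t)\int_0^\delta e^{-\sigma\mathsf L_t}d\sigma=(\delta^{-1}+\mathsf L_t)^{-1},$$
and $(\delta^{-1}+H)^{-1}(\delta^{-1}+\mathsf L_t)$ is uniformly bounded on $L^2$. Hence

$$|F|_\delta\le C\Bigl\|\int_0^\delta e^{-\sigma\mathsf L_t}F\,d\sigma\Bigr\|_2 . \tag{14}$$

For $0<\sigma\le\delta$ we also have

$$\|V(t,t-\sigma)F\|_2\le C\sigma^{-1}|F|_\delta,\qquad \|(V(t,t-\sigma)-e^{-\sigma\mathsf L_t})F\|_2\le C|F|_\delta . \tag{15}$$

To prove this, write $F=\delta^{-1}z+Hz$ with $\|z\|_2=|F|_\delta$. The first bound follows from (13). For the second, use
$$V(t,t-\sigma)-e^{-\sigma\mathsf L_t}=\int_{t-\sigma}^te^{-(t-r)\mathsf L_t}(\mathsf L_t-\mathsf L_r)V(r,t-\sigma)\,dr .$$
On $\delta^{-1}z$, estimate the three factors along $L^2\to L^2\to\mathcal H^{-2}\to L^2$. The integral is at most $C\sigma\delta^{-1}\|z\|_2$. On $Hz$, estimate them along $\mathcal H^{-2}\to\mathcal H^{-1}\to\mathcal H^{-3}\to L^2$. The integrand is at most $C(t-r)^{-1/2}(r-t+\sigma)^{-1/2}\|z\|_2$, whose integral is $C\pi\|z\|_2$. This proves (15).

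*Step 3: closing the estimate.* Let $d=m(m+1)/2$. The path $P_t$ is analytic, so Asm. 4 provides interior points $\tau_0,\dots,\tau_d$ of $\mathcal I$ whose precisions form an affine basis of the symmetric matrices. Put
$$F_t=e^{-\kappa t}\sqrt w\,f_t,\qquad v_t=e^{-\kappa t}\sqrt w\,u_t,\qquad S=\max_k|F_{\tau_k}|_\delta<\infty .$$
Because $f_t$ is affine in $P_t$, each $F_t$ is a linear combination of the $F_{\tau_k}$, with smooth coefficients that do not depend on $g$. Thus $|F_t-F_r|_\delta\le C|t-r|S$.

Observe at the times $\tau_k-\delta$ and $\tau_k$. For $t=\tau_k$, Duhamel's formula gives
$$V(t,t-\delta)v_{t-\delta}-v_t=\int_0^\delta V(t,t-\sigma)F_{t-\sigma}\,d\sigma .$$
The left side has $L^2$ norm at most $C\|\mathcal Bg\|$, since $w\le C\rho_r$ on $\mathcal I$. By (15), the right side differs from $\int_0^\delta e^{-\sigma\mathsf L_t}F_t\,d\sigma$ by at most $C\delta S$. So (14) yields
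$$S\le C\|\mathcal Bg\|+C\delta S,$$
with $C$ independent of $\delta$. Fix $\delta$ small enough to absorb the last term.

For this $\delta$, the norm $|\cdot|_\delta$ is equivalent to that of $\mathcal H^{-2}$. The differences $f_{\tau_0}-f_{\tau_k}=g\cdot(P_{\tau_k}-P_{\tau_0})x$ therefore give
$$\|\sqrt w\;g\cdot Ex\|_{\mathcal H^{-2}}\le C\|E\|\,\|\mathcal Bg\|$$
for every constant symmetric $E$. Expanding $\Phi$ in a basis of symmetric matrices and pairing with $\Phi/\sqrt w$ proves (3). ∎

### C.2 Proof of Thm. 7

An exposed anchor has $\lambda(\mathcal T)>1$ for every design. The lower bounds thus follow from Thm. 2 and Prop. 3.

For the upper bounds, note that (3) and the Riesz representation theorem provide an unbiased linear estimator of $\int g\cdot\Phi x\,dx$ with

$$\text{variance}\le Cn^{-1}\|H(\Phi/\sqrt w)\|_2^2\le Cn^{-1}\int\langle x\rangle^4\sum_{j\le2}|\nabla^j\Phi|^2\,w^{-1}dx . \tag{16}$$

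*Step 1: test fields.* Let $(e_i)$ be an $L^2(\gamma)$-orthonormal basis of the $\gamma$-solenoidal polynomial fields of degree at most $Q$. For $e$ in their span, the Hermite ladder relations give $\|\nabla^k(\sqrt\gamma\,e)\|_2\le C_kQ^{k/2}\|e\|_\gamma$. The Gagliardo–Nirenberg inequality then bounds the norm of each point evaluation, so

$$\sum_i|\nabla^j(\sqrt\gamma\,e_i)(x)|^2\le C_jQ^{m/2+j}\qquad\text{for all }x. \tag{17}$$

To write a test field as $\Phi x$, we first make it vanish to second order at the origin. Let $(p_\alpha)$ be a basis of the divergence-free affine fields, with $p_\alpha$ homogeneous of degree $d_\alpha\in\{0,1\}$. Fix an integer $k\ge s$. There are divergence-free fields $\chi_\alpha=\Delta^k\zeta_\alpha$, with $\zeta_\alpha$ smooth and supported in the unit ball, that equal $p_\alpha$ near $0$.

Indeed, $p_\alpha$ is the row divergence of the antisymmetric matrix $(p_\alpha x^\top-xp_\alpha^\top)/(m+d_\alpha-1)$. Write this matrix as $\Delta^k$ of an antisymmetric polynomial matrix. Multiply the latter by a cutoff and take its divergence to obtain $\zeta_\alpha$.

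The field $\gamma e_i$ is divergence-free, so its first-order Taylor polynomial at $0$ is $\sum_\alpha c_{i\alpha}p_\alpha$. By (17), $\sum_ic_{i\alpha}^2\le CQ^{m/2+d_\alpha}$. Define
$$\psi_i=\gamma e_i-\sum_\alpha c_{i\alpha}Q^{-d_\alpha/2}\chi_\alpha(\sqrt Q\,x),\qquad \Phi_i=\frac{\psi_ix^\top+x\psi_i^\top}{|x|^2}-\frac{(\psi_i\cdot x)\,xx^\top}{|x|^4}.$$
Then $\psi_i$ is divergence-free, $\psi_i=O(|x|^2)$, $\Phi_i$ is symmetric, and $\Phi_ix=\psi_i$. Let $\widehat a_i$ be an unbiased estimate of $\int g\cdot\psi_i$, constructed in Step 3, and set $\widehat h=\sum_i\widehat a_ie_i$.

*Step 2: bias.* Put $h=\Pi g$. Since $\psi_i/\gamma$ is $\gamma$-solenoidal, $\int g\cdot\psi_i=\int h\cdot\psi_i$, so the gradient nuisance cancels exactly. We have
$$\Bigl|\int h\cdot\chi_\alpha(\sqrt Q\,x)\,dx\Bigr|\le CQ^{-m/4-s}\|h\|_{(s)} .$$
This holds at smoothness $0$ by Cauchy–Schwarz, at smoothness $k$ by moving $\Delta^k$ onto $h$, and in between by interpolation. Together with the bound on $c_{i\alpha}$, it gives
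$$\sum_i|\mathbb E\widehat a_i-\langle h,e_i\rangle_\gamma|^2\le CR^2Q^{-2s}.$$
The part of $h$ above degree $Q$ contributes at most $R^2Q^{-2s}$. The squared bias is therefore $O(Q^{-2s})$.

*Step 3: variance.* On the unit ball, $\sum_i|\nabla^2\psi_i|^2\le CQ^{m/2+2}$. Taylor's formula, applied to the vector $(\psi_i)_i$, gives

$$\sum_i\sum_{j\le2}|\nabla^j\Phi_i|^2\le CQ^{m/2+2}|x|^{-2}\qquad(|x|\le1). \tag{18}$$

This is integrable because $m\ge3$. Each $\Phi_i$ is Lipschitz near $0$, so its weak second derivatives have no singular part there. Outside the unit ball,

$$\sum_{j\le2}|\nabla^j\Phi_i|^2\le C\langle x\rangle^4\,\gamma\sum_{j\le2}|\nabla^j(\sqrt\gamma\,e_i)|^2 . \tag{19}$$

*Case (i).* Apply Prop. 6 at $t_0=t_\star$ with $\varepsilon\le1/4$, and add $t_\star$ to its times. Then $\gamma/w\le e^{|x|^2/8}$. By (19) and Cauchy–Schwarz, the integral in (16) over $|x|\ge1$ is at most $C\sum_{j\le2}\|\nabla^je_i\|_{L^4(\gamma)}^2$.

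Gaussian hypercontractivity gives $\|p\|_{L^4(\gamma)}\le3^{Q/2}\|p\|_\gamma$ for polynomials of degree at most $Q$. There are $O(Q^m)$ indices $i$, so with (18) the total variance is at most $C^Q/n$. Taking $Q=\lfloor c\log n\rfloor$ with $c$ small gives risk $O((\log n)^{-2s})$.

*Case (ii).* For each unit $\theta$, choose $t_0$ and a small $\varepsilon$ with $\theta^\top(P_{t_0}+\varepsilon I)\theta<1$. By compactness of the sphere, there are finitely many of these matrices $\Omega_l=P_{t_0}+\varepsilon I$, and some $c>0$, such that the cones
$$\{x:x^\top\Omega_lx<(1-c)|x|^2\}$$
cover $\mathbb R^m\setminus\{0\}$. Let the design consist of $t_\star$ and the corresponding sets of times from Prop. 6, and let $w_l$ be the corresponding weights.

Take a smooth partition of unity $(\omega_l)$ with bounded derivatives, subordinate to these cones outside the unit ball. On the support of $\omega_l$ we have $\gamma/w_l\le Ce^{-c|x|^2/2}$. Estimate each $\int g\cdot\omega_l\Phi_ix$ using the weight $w_l$, and sum over $l$. By (16)–(19), the total variance is at most
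$$\frac{CQ^{m/2+2}}n\Bigl(\int_{|x|\le1}|x|^{-2}dx+\int\langle x\rangle^8e^{-c|x|^2/2}dx\Bigr)\le\frac{CQ^{m/2+2}}n .$$
The choice $Q\asymp n^{2/(4s+m+4)}$ balances this against $Q^{-2s}$ and gives the stated rate. ∎

### C.3 Genericity and the examples

*Asm. 4 is generic.* Change coordinates so that $D=I$. The equation $\dot P=-PA-A^\top P-2P^2$ makes each derivative of $P$ at $0$ a polynomial in $(A,P_0)$. It suffices to find one pair for which the first $m(m+1)/2$ derivatives are linearly independent.

Take $A=-\operatorname{diag}(2^1,\dots,2^m)$, with stationary covariance $\Sigma_\infty=-A^{-1}$, and $\Sigma_0=\Sigma_\infty+\varepsilon\mathbf 1\mathbf 1^\top$. To first order in $\varepsilon$, the $(i,j)$ entry of $P_t-\Sigma_\infty^{-1}$ is a nonzero multiple of $\varepsilon e^{-(2^i+2^j)t}$. These rates are distinct for $i\le j$. A Vandermonde determinant gives independence for small $\varepsilon\ne0$.

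*Ex. 8(a).* At the stated pair, $P_t=(I+e^{-2t}E)^{-1}$. Hence
$$\dot P_t=2e^{-2t}EP_t^2\ \text{ is indefinite},\qquad \ddot P_t+2\dot P_t=8e^{-4t}E^2P_t^3\succ0,\qquad \dot\Sigma_t+I\succ0 .$$
All three properties persist on $[0,T]$ under small perturbations. Given $t_\star$, choose $\theta\ne0$ with $\theta^\top\dot P_{t_\star}\theta=0$, and put $\varphi(t)=\theta^\top P_t\theta$. Then $e^{2t}\dot\varphi$ is strictly increasing and vanishes at $t_\star$. So $t_\star$ is the unique minimizer of $\varphi$, and the anchor is exposed.

*Ex. 8(b).* We have $\dot\Sigma_t=e^{tA}\dot\Sigma_0e^{tA^\top}\succ0$. Thus Asm. 5 holds and $P_t$ is strictly decreasing, which gives both claims. ∎

## D Proof of Thm. 10

*(i)* With $\zeta$ as in App. B.4 and $\ell\ge1$, let $h$ be a multiple of $\gamma^{-1}\zeta(\ell(x-\ell\mathbf e_1))$. This field is smooth, compactly supported and $\gamma$-solenoidal. On its support, $\gamma$ varies by a bounded factor and each derivative costs a factor $O(\ell)$. Normalizing $\|h\|_{(s)}=R$ therefore gives $\|h\|_\gamma^2\ge cR^2\ell^{-4s}$.

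Drive (1) with $g=0$ and with $g=h$ by the same noise and initial state. The two processes agree until they reach $|x|=\ell$. For the Gaussian reference, this happens before time $T$ with probability at most $Ce^{-c\ell^2}$. The two laws of the data are thus within total variation $CnKe^{-c\ell^2}$. Choose $\ell^2\asymp\log nK$ so that this is at most $1/2$, and apply the two-point bound in its total-variation form.

*(ii)* Let $g$ be tame with $\|g\|_\infty\le1$. By Girsanov's theorem, the path likelihood ratio with respect to the reference is the stochastic exponential $\mathcal E_t$ of
$$N_t=\int_0^t(2D)^{-1/2}g(Z_r)\cdot dW_r .$$
We have $\mathbb E(\mathcal E_r-1)^2\le C\|g\|_\infty^2$ and $\mathcal E_t-1-N_t=\int_0^t(\mathcal E_r-1)\,dN_r$. Itô's isometry gives
$$\mathbb E(\mathcal E_t-1-N_t)^2\le C\|g\|_\infty^4 .$$
The marginal likelihood ratio is $\mathbb E[\mathcal E_t\mid Z_t]$, and its linear part is $\mathbb E[N_t\mid Z_t]=u_t(Z_t)$. Writing $\rho_t^g$ for the marginal of (1), we obtain

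$$\sum_{t\in\mathcal T}\mathrm{KL}(\rho_t^g\,\|\,\rho_t)\le\sum_{t\in\mathcal T}\chi^2(\rho_t^g\,\|\,\rho_t)\le2\|\mathcal Bg\|^2+CK\|g\|_\infty^4 . \tag{20}$$

Take the field of Prop. 1 with $e^{-b\ell^2/2}=n^{-1/2}$, and multiply it by $n^{-1/4}\ell^{-m/2}$. The result tends to zero in every $C^k$, so it belongs to the class for large $n$. By (20), the KL divergence of the whole sample from the reference is bounded. The two-point bound gives risk at least
$$c\,n^{-1/2}\ell^{-m}e^{-a\ell^2/2}=c\,\ell^{-m}\,n^{-\frac12-\frac a{2b}} .$$
Since $\ell^2\asymp\log n$, choosing $a/b$ sufficiently close to $1/\lambda$ completes the proof. ∎
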